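# Near-Optimal Round Complexity for Linear Speedup in Hybrid Federated Learning with a Fixed Server Dataset

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hybrid federated learning, a server trains on its own small dataset between rounds of client updates. For $\mu$-strongly convex losses with condition number $\kappa$, gradient variance $\sigma^2$ and $n$ clients, Yang and Shen proved an error bound whose noise term is of order $\sigma^2(1+1/n)/(\mu^2T)$, valid after $T>\kappa^2$ rounds. Under the same assumptions on the losses, we give an algorithm that reuses one fixed set of $m$ server samples and attains the linear-speedup error $O(\sigma^2/(\mu^2nT))$ after $(1+\sqrt{\kappa/\min\{m,n\}})\,(d\kappa n)^{o(1)}$ rounds in dimension $d$. Each client evaluates one fresh sample per round, at no more than two points. When $n\gg m$, every algorithm needs $\Omega(\sqrt{\kappa/m})$ rounds, already in polynomial dimension. Earlier methods with this round complexity require exact gradients of the objective. The new tool is a recursion that leaves the client noise in a solver's output but removes almost all of the output's dependence on the server data.**

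## I. Introduction

Federated learning (FL) [1] spreads stochastic gradient computations over $n$ clients. Its main statistical benefit is *linear speedup*: for strongly convex losses, the mean squared error after $T$ rounds can be of order $\sigma^2/(\mu^2nT)$. This rate sets in only after a number of rounds that grows with the condition number $\kappa$. If the server owns $m$ samples, it can take many sequential steps without communicating. We ask how much this shortens the wait.

Yang and Shen [2] analyzed cascading local-global SGD (CLG-SGD), in which the server runs SGD from the aggregated client model. Their main theorem states that, for $T>t_0=\kappa^2$,

$$\mathbb E\|x_T-x^*\|^2\le \frac{t_0}{T}\,\mathbb E\|x_{t_0}-x^*\|^2+\frac{2\sigma^2}{\mu^2T}\Big(1+\frac1n\Big).\tag{1}$$

The last term does not vanish as $n$ grows. The analysis also treats server gradients as unbiased, which fails when a small dataset is reused. Later work on hybrid FL covers non-convex losses, heterogeneity and partial participation [3], [4].

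Better round complexities come from three other lines of work.

- Accelerated minibatch SGD uses no server data and reaches linear speedup in $\tilde O(\sqrt\kappa)$ rounds [5].
- Accelerated variance reduction with $K$ sequential steps per round needs $\tilde O(1+\sqrt{\kappa/K})$ rounds [6], but it discards each sample after one step. With $K=m/T$, this gives $\tilde O(1+\kappa/m)$ rounds.
- Statistical preconditioning [7]–[10] reuses the server data, given exact gradients and similar Hessians. It needs $\tilde O(1+\sqrt{\kappa/m})$ rounds for least squares [9]. For non-quadratic losses its bounds scale as $\sqrt\kappa/m^{1/4}$, under further assumptions or with a polynomial factor in $d$.

The closest result is due to Jin, Karmarkar, Sidford and Wang [11]. They minimize general smooth strongly convex finite sums with $m$ reused samples and $\tilde O(1+\sqrt{\kappa/m})$ *exact* gradients. They solve each subproblem so accurately that a small random perturbation hides which samples were used.

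Exact gradients are expensive in FL. Error $\epsilon$ calls for an empirical objective with about $\sigma^2/(\mu^2\epsilon)$ samples, and one gradient of it takes about $\sigma^2/(\mu^2n\epsilon)$ rounds. A direct application of [11] therefore *multiplies* this cost by $\sqrt{\kappa/m}$. If $n\gtrsim\kappa$ and clients keep their samples for many rounds, one could instead run [11] on a fixed batch inside streaming SVRG [12]. Our result needs neither condition.

We show that for $n\ge m$ the two costs *add*, up to a subpolynomial factor on $\sqrt{\kappa/m}$, and that the term $\sqrt{\kappa/m}$ is necessary. For example, let $m=\kappa^{1/2}$, $n=\kappa^{3/4}$ and $d=\mathrm{poly}(\kappa)$. Linear speedup then takes $\tilde\Theta(\kappa^{1/4})$ rounds, whereas the published guarantees above give $\tilde O(\kappa^{1/2})$.

The algorithm modifies CLG-SGD and has several known ingredients: SVRG steps [13], recursive gradient estimates [14], Monteiro–Svaiter acceleration [15], and the perturbation argument of [11]. Our contribution is the recursion of Algorithm 1 and its analysis in Lemma 3, which make sample reuse possible with noisy gradients.

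Section II sets up the model and Section III describes the algorithm. Section IV states and discusses the bounds, Section V proves them, and Section VI lists what remains open.

## II. System Model and Problem Formulation

**The optimization problem.** We minimize $f(x)=\mathbb E_{\xi\sim\nu}\,l(x;\xi)$ over $\mathbb R^d$ and write $x^*$ and $f^*$ for the minimizer and the minimum. Empirical risk minimization is the case in which $\nu$ is uniform on a dataset.

**The clients.** In each round, client $i\in[n]$ draws one independent sample $\xi_i\sim\nu_i$, where $\frac1n\sum_i\nu_i=\nu$. The IID setting of [2] is $\nu_i=\nu$. For any vector function $h$, the average $\frac1n\sum_i h(\xi_i)$ has mean $\mathbb E_\nu h$, and by independence

$$\mathbb E\Big\|\frac1n\sum_{i}h(\xi_i)-\mathbb E_\nu h\Big\|^2\le\frac1n\,\mathbb E_\nu\|h\|^2.\tag{2}$$

The server makes two kinds of requests.

- $\mathrm{Grad}(x,w)$ takes $w$ rounds and returns the average of the $nw$ sample gradients at $x$.
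- $\mathrm{Diff}(x,x')$ takes one round and returns $\frac1n\sum_i[\nabla l(x';\xi_i)-\nabla l(x;\xi_i)]$.

The one-step clients of [2] can answer a Diff request in two rounds by keeping the same sample for both. This at most doubles the number of rounds. If each client processes a minibatch of $E$ samples, $n$ is replaced by $nE$ throughout.

**The server.** The server holds $m\ge1$ IID samples from $\nu$, independent of the client samples. They are drawn once and never refreshed.

## III. Recursive Cascading of Client and Server Updates

Let $L$ and $\mu$ be the smoothness and strong convexity constants of Section IV, and let $\kappa=L/\mu$. Given a budget of $T$ rounds and an integer depth $J\ge1$, set

$$\Lambda=2d\kappa nT,\qquad q=\frac1{15J\Lambda^{3/J}},\qquad H=\big\lceil\log_4(n+q^{-2}+2\kappa^2)\big\rceil,\qquad K=\Big\lfloor\frac{m-1}{2^JH}\Big\rfloor,$$

$$\lambda=\max\Big\{\mu,\ \frac{2\cdot10^6L}{K+1},\ \frac{L}{nq^2}\Big\},\qquad \theta=\sqrt{\frac{\mu}{\mu+\lambda}},\qquad R=\Big\lceil\frac2\theta\ln\Lambda\Big\rceil,$$

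$$\alpha=1-\frac\theta4,\qquad W=\frac{\theta T}{32},\qquad w_{t,s}=\big\lceil W\alpha^{R-1-t}2^{s-H}\big\rceil .$$

The server reserves one sample $\xi^0$ for initialization. From the rest it forms $2^JH$ disjoint blocks of $K$ samples, which together we call $S$.

The server routine $\mathrm{Advance}(y,x,g)$ takes a center $y$, a model $x$ and an estimate $g$ of $\nabla f(x)$. It reads the next block $\xi'_0,\dots,\xi'_{K-1}$, starts from $b_0=x$, and computes

$$b_{k+1}=b_k-\gamma\big[\nabla l(b_k;\xi'_k)-\nabla l(x;\xi'_k)+g+\lambda(b_k-y)\big],\qquad\gamma=\frac1{100(L+\lambda)}.$$

It returns $\frac1K\sum_{k<K}b_k$. If $K<2\cdot10^4$, it returns $y-g/\lambda$ instead.

**Algorithm 1: $\mathrm{Solve}_j(y,x,g)$** (arguments are passed by value)

- If $j=0$:
  1. Repeat $H$ times: $x'\leftarrow\mathrm{Advance}(y,x,g)$; $\ g\leftarrow g+\mathrm{Diff}(x,x')$; $\ x\leftarrow x'$.
  2. Return $x$.
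- If $j\ge1$:
  1. $x'\leftarrow\mathrm{Solve}_{j-1}(y,x,g)$.
  2. $g'\leftarrow g+\mathrm{Diff}(x,x')$. We call this the *connecting request*.
  3. Return $\mathrm{Solve}_{j-1}(y,x',g')$.

**Algorithm 2: Recursive CLG**

1. Set $x_0=z_0=\arg\min_x l(x;\xi^0)$ and $\hat g=\mathrm{Grad}(x_0,\lceil T/4\rceil)$.
2. For $t=0,\dots,R-1$:
   - Set $y=(x_t+\theta z_t)/(1+\theta)$ and $u_0=y$.
   - For $s=0,\dots,H-1$:
     - Set $g=\mathrm{Grad}(u_s,w_{t,s})$ and $r=\|u_s+g/\lambda-y\|$.
     - Rewind $S$ to its first block and draw $Z\sim\mathcal N(0,I_d)$.
     - Set $u_{s+1}=\mathrm{Solve}_J(y,u_s,g)+\dfrac{qr}{2\kappa\sqrt d}\,Z$.
   - Set $x_{t+1}=u_H$ and $z_{t+1}=(1-\theta)z_t+\theta\big(x_{t+1}-\mathrm{Grad}(x_{t+1},w_{t,H})/\mu\big)$.
3. Output the projection $\hat x$ of $x_R$ onto the ball with center $x_0$ and radius $\|\hat g\|/\mu$.

The idea is as follows. $\mathrm{Solve}_0$ converges to the solution of a proximal problem that is perturbed by the client noise collected along its path. The path depends on $S$, so the perturbation does too, and further iterations cannot remove this dependence.

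The recursion discards the path and keeps only its endpoint. It measures the move to that endpoint with a fresh batch and then solves the much smaller problem that remains. Each level doubles the cost and reduces the dependence on $S$ by a factor $10q$, although our bound on the optimization error does not improve.

## IV. Convergence Analysis

### A. Upper Bound

We use the three assumptions of [2].

**Assumption 1** *Each $l(\cdot;\xi)$ is $L$-smooth.*

**Assumption 2** *Each $l(\cdot;\xi)$ is $\mu$-strongly convex.*

**Assumption 3** *For all $x$, $\mathbb E_\nu\nabla l(x;\xi)=\nabla f(x)$ and $\mathbb E_\nu\|\nabla l(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.*

**Theorem 1** *There is an absolute constant $C$ with the following property. Under Assumptions 1–3, if $J\ge1$ and*

$$T\ge C\,3^J(\ln\Lambda)^4\Big(1+\sqrt{\frac\kappa m}+\Lambda^{3/J}\sqrt{\frac\kappa n}\Big),\tag{3}$$

*then Algorithm 2 uses at most $T$ rounds and*

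$$\mathbb E\|\hat x-x^*\|^2\le\frac{1500\,\sigma^2}{\mu^2nT}.\tag{4}$$

Two choices of $J$ are useful. With $J=\lceil\sqrt{\ln\Lambda}\,\rceil$, both $3^J(\ln\Lambda)^4$ and $\Lambda^{3/J}$ are $e^{O(\sqrt{\ln\Lambda})}$. Hence (4) holds for all $T\ge t_0$, where

$$t_0=\Big(1+\sqrt{\frac{\kappa}{\min\{m,n\}}}\Big)\,e^{O(\sqrt{\ln(2d\kappa n)})}.\tag{5}$$

If $n\ge m\Lambda^{c}$ for a fixed $c>0$, then $J=\lceil6/c\rceil$ is a constant, and $O((1+\sqrt{\kappa/m})\ln^4\Lambda)$ rounds suffice.

**Comparison with CLG-SGD.** Relative to (1), the factor $1+1/n$ becomes $O(1/n)$, the initial-distance term disappears, and $\kappa^2$ is replaced by (5). The server dataset is fixed, and the clients may be non-IID. The price is a second gradient evaluation per client sample and up to $m$ server steps per round. For $m\le nT$, the order of (4) is optimal, because estimating a Gaussian mean from $m+nT$ samples is a special case. We have not optimized the constants.

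The analysis in [2] gives the server one fresh sample per round. Such a server can store its samples for $\lfloor T/2\rfloor$ rounds and then run Algorithm 2 with $m=\lfloor T/2\rfloor$. Solving (5) for $T$ gives the following.

**Corollary 1** *With one fresh server sample per round, the error $O(\sigma^2/(\mu^2nT))$ is attainable for all $T\ge(\kappa^{1/3}+\sqrt{\kappa/n})\,e^{O(\sqrt{\ln(2d\kappa n)})}$.*

### B. Lower Bound

The lower bound applies to a larger class of randomized algorithms. The server knows its $m$ sample losses completely and has unlimited computation. In each round, each client evaluates the value and gradient of one fresh sample loss at two adaptively chosen points. Messages between rounds are unrestricted.

**Theorem 2** *There is an absolute constant $C'$ with the following property. If $256\,mT^2\le\kappa-1$ and $d\ge C'T^4\ln(2nT)$, then every such $T$-round algorithm has an IID instance satisfying Assumptions 1–3 on which*

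$$\mathbb E\|\hat x-x^*\|^2\ge\frac{\sigma^2}{4096\,\mu^2mT}.$$

Thus the speedup is at most of order $m$ until order $\sqrt{\kappa/m}$ rounds have passed. When $n$ exceeds a large constant times $m$ and $d$ is a sufficiently large polynomial, (5) is optimal up to its subpolynomial factor. Taking $m=T$ shows that the exponent $1/3$ in Corollary 1 is optimal for $n\gg\kappa^{1/3}$.

Theorem 2 is an adaptation of known techniques. We place a smoothed version [17] of Nemirovski's function [16] in a rare sample. Rare informative samples also underlie the lower bound of [18].

## V. Proofs

For a random vector $X$, write $|X|=(\mathbb E\|X\|^2)^{1/2}$. The parameter choices give

$$q\le\frac1{15J},\qquad \frac L{\lambda n}\le q^2,\qquad 1+\frac L\lambda\le2\kappa .$$

Averaging the standard inequalities for smooth convex functions over $\xi$ gives

$$\mathbb E_\nu\|\nabla l(x;\xi)-\nabla l(x';\xi)\|^2\le2L\big[f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle\big],\tag{6}$$

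$$\mathbb E_\nu\|\nabla l(x;\xi)-\nabla l(x';\xi)\|^2\le L\langle\nabla f(x)-\nabla f(x'),x-x'\rangle.\tag{7}$$

### A. A Change of Coordinates

We use Minty's map $p(x)=x+\nabla f(x)/\lambda$ [19]. It is a bijection of $\mathbb R^d$, and

$$\|x-x'\|\le\|p(x)-p(x')\|\le2\kappa\|x-x'\|.\tag{8}$$

Fix a center $y$. A state $(x,g)$ determines the error $\zeta=g-\nabla f(x)$ and the function

$$F(b)=f(b)+\langle\zeta,b\rangle+\tfrac\lambda2\|b-y\|^2 .$$

This function is $\lambda$-strongly convex and $(L+\lambda)$-smooth. Let $b^*$ be its minimizer and $F^*$ its minimum. By (6), for every $b$,

$$\mathbb E_\nu\|\nabla l(b;\xi)-\nabla l(b^*;\xi)\|^2\le2L\,(F(b)-F^*).\tag{9}$$

We describe the state equivalently by its *position* $p=p(x)$ and its *target* $\tau=y-\zeta/\lambda$. Then $p(b^*)=\tau$ and

$$p-\tau=x+g/\lambda-y=\nabla F(x)/\lambda .$$

In particular, the server can compute the *residual* $r=\|p-\tau\|$.

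For a client batch, define the random map

$$N(p(x))=\frac1\lambda\Big(\frac1n\sum_i\nabla l(x;\xi_i)-\nabla f(x)\Big).$$

Replacing $(x,g)$ by $(x',g+\mathrm{Diff}(x,x'))$ changes $(p,\tau)$ to

$$\big(p',\ \tau-N(p')+N(p)\big),\qquad p'=p(x').\tag{10}$$

Since $\|a+b\|^2\ge4\langle a,b\rangle$, we have $\|p-p'\|^2\ge\frac4\lambda\langle\nabla f(x)-\nabla f(x'),x-x'\rangle$. Together with (2) and (7), this gives

$$|N(p)-N(p')|\le q\,|p-p'|\tag{11}$$

whenever the pair $(p,p')$ is independent of the batch.

### B. The Base Solver

In Lemmas 1–3 the input is deterministic. Expectations are over the server blocks and the client batches.

**Lemma 1** *The point $x'=\mathrm{Advance}(y,x,g)$ satisfies $\mathbb EF(x')-F^*\le(F(x)-F^*)/32$.*

*Proof.* Put $G=F(x)-F^*$ and $L'=L+\lambda$.

Suppose $K\ge2\cdot10^4$. We follow the SVRG argument [13]. The search direction at $b_k$ has conditional mean $\nabla F(b_k)$. It is the sum of

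$$\nabla l(b_k;\xi'_k)-\nabla l(b^*;\xi'_k)+\lambda(b_k-b^*)$$

and the centered version of $\nabla l(b^*;\xi'_k)-\nabla l(x;\xi'_k)$. Apply (6) to the regularized losses for the first part, and (9) for the second. The second moment of the direction is then at most $4L'(F(b_k)-F^*+G)$. Therefore

$$\mathbb E\|b_{k+1}-b^*\|^2\le\mathbb E\|b_k-b^*\|^2-2\gamma(1-2L'\gamma)(\mathbb EF(b_k)-F^*)+4L'\gamma^2G .$$

Sum over $k$ and use $\|x-b^*\|^2\le2G/\lambda$ and convexity:

$$\mathbb EF(x')-F^*\le\frac{1/(\lambda\gamma K)+2L'\gamma}{1-2L'\gamma}\,G\le\frac3{98}G .$$

The last step holds because $10^4L'/\lambda\le K/2+(K+1)/200\le K$.

If $K<2\cdot10^4$, then $\lambda\ge100L$ and $x'-b^*=(\nabla f(b^*)-\nabla f(x))/\lambda$. Smoothness and (9) give $F(x')-F^*\le LL'G/\lambda^2\le G/32$. ∎

Let $P_j(p,\tau)$ denote the position of the point that $\mathrm{Solve}_j$ returns from the state $(p,\tau)$.

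**Lemma 2** $|P_0(p,\tau)-\tau|\le3q\|p-\tau\|$.

*Proof.* Let $r=\|p-\tau\|$. Attach the index $i=0,\dots,H$ to the successive states $(x^i,g^i)$ of $\mathrm{Solve}_0$ and to the objects they determine. Put

$$G_i=F_i(x^i)-F_i^*,\qquad G_i'=F_i(x^{i+1})-F_i^*,\qquad\delta_i=\zeta_{i+1}-\zeta_i .$$

Each iteration reads a new block, so Lemma 1 gives $\mathbb EG_i'\le\mathbb EG_i/32$. Given everything before the $i$th Diff request, $\delta_i$ has mean zero. By (2) and (9),

$$\mathbb E\|\delta_i\|^2\le\frac{4L}n\mathbb E(G_i+G_i')\le\frac{33}8\lambda q^2\,\mathbb EG_i .$$

Since $F_{i+1}=F_i+\langle\delta_i,\cdot\rangle$, strong convexity gives $F_{i+1}^*\ge F_i^*+\langle\delta_i,b_i^*\rangle-\|\delta_i\|^2/(2\lambda)$. Hence

$$G_{i+1}\le G_i'+\langle\delta_i,x^{i+1}-b_i^*\rangle+\|\delta_i\|^2/(2\lambda).$$

The middle term has mean zero, so $\mathbb EG_{i+1}\le\mathbb EG_i/4$. Also $G_0\le\|\nabla F_0(x^0)\|^2/(2\lambda)=\lambda r^2/2$.

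The $\delta_i$ are martingale differences, so

$$|\tau_H-\tau|^2=\lambda^{-2}\sum_{i<H}\mathbb E\|\delta_i\|^2\le\frac{33}8\cdot\frac43\cdot\frac12\,q^2r^2\le4q^2r^2 .$$

By smoothness and the choice of $H$,

$$|p_H-\tau_H|^2\le\frac{2(L+\lambda)}{\lambda^2}\mathbb EG_H\le(1+nq^2)4^{-H}r^2\le q^2r^2 .$$

The triangle inequality finishes the proof. ∎

### C. The Recursion Removes the Dependence on the Server Data

Define an *ideal* solver by replacing every call of $\mathrm{Solve}_0$ in Algorithm 1 with the exact minimizer $b^*$ of its input state. Let $I_j(p,\tau)$ be the position of its output, so that $I_0(p,\tau)=\tau$. The ideal solver is random through its connecting requests, but it never reads $S$.

We couple all real and ideal runs, on all inputs, by giving corresponding connecting requests the same client batch.

**Lemma 3** *For $0\le j\le J$, all states $(p,\tau)$ and $(p',\tau')$, and $r=\|p-\tau\|$:*

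*(a)* $|P_j(p,\tau)-\tau|\le3qr$;

*(b)* $|I_j(p,\tau)-I_j(p',\tau')|\le(1+5q)^j\|\tau-\tau'\|+3q\|p-p'\|$;

*(c)* $|P_j(p,\tau)-I_j(p,\tau)|\le3q(10q)^jr$.

*Proof.* For $j=0$, the claims follow from Lemma 2 and $I_0(p,\tau)=\tau$. Assume them for some $j<J$, and put $A=(1+5q)^j$. Since $q\le1/(15J)$, we have $A\le2$.

A call of depth $j+1$ consists of a first call, a connecting request with map $N$, and a second call. These three parts use disjoint blocks and batches, so their sources of randomness are independent. Write $P_j^+$ and $I_j^+$ for the maps of the second call. By conditioning, the induction hypothesis applies to them at any states produced by the first two parts.

*(a)* By (10), the real second call starts from

$$p_1=P_j(p,\tau),\qquad\tau_1=\tau-N(p_1)+N(p).$$

We have $|p_1-\tau|\le3qr$. By (11), $|\tau_1-\tau|\le q|p_1-p|\le q(1+3q)r$. Hence

$$|p_1-\tau_1|\le5qr.\tag{12}$$

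Using $q\le1/15$, we get

$$|P_j^+(p_1,\tau_1)-\tau|\le3q\cdot5qr+q(1+3q)r\le3qr .$$

*(b)* Let $D_p=\|p-p'\|$ and $D_\tau=\|\tau-\tau'\|$. Let $D_p^+$ and $D_\tau^+$ be the $|\cdot|$-distances between the positions and between the targets from which the two ideal second calls start. The induction hypothesis, (10) and (11) give

$$D_p^+\le AD_\tau+3qD_p,\qquad D_\tau^+\le D_\tau+qD_p+qD_p^+ .$$

The distance between the two outputs is therefore at most

$$AD_\tau^++3qD_p^+\le AD_\tau+2qD_p+5qD_p^+\le A(1+5q)D_\tau+(2q+15q^2)D_p .$$

This proves (b), because $15q^2\le q$.

*(c)* Put $\varepsilon=3q(10q)^j$. The ideal second call starts from

$$\tilde p_1=I_j(p,\tau),\qquad\tilde\tau_1=\tau-N(\tilde p_1)+N(p).$$

The induction hypothesis and (11) give $|p_1-\tilde p_1|\le\varepsilon r$ and $|\tau_1-\tilde\tau_1|\le q\varepsilon r$. By (c) at depth $j$ and (12),

$$|P_j^+(p_1,\tau_1)-I_j^+(p_1,\tau_1)|\le5q\varepsilon r .$$

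By (b) at depth $j$,

$$|I_j^+(p_1,\tau_1)-I_j^+(\tilde p_1,\tilde\tau_1)|\le2q\varepsilon r+3q\varepsilon r .$$

These two bounds add up to $10q\varepsilon r$. ∎

### D. Reusing the Server Dataset

The *fresh version* of Algorithm 2 is the process in which every call of $\mathrm{Solve}_J$ receives a new independent copy of $S$. It is used only in the analysis. The next lemma follows the argument of [11], with the random ideal solver in place of an exact subproblem solution.

**Lemma 4** *Conditionally on $(x_0,\hat g)$, the laws of $x_R$ under Algorithm 2 and under its fresh version are within total variation distance $2RH\beta$, where $\beta=3\kappa\sqrt d\,\Lambda^{-3}$.*

*Proof.* Fix an input $a=(y,u_s,g)$ with residual $r$. Let $\mathcal K_S(a)$ be the law of $u_{s+1}$ given $S$. Let $\mathcal K^\circ(a)$ be its law when $\mathrm{Solve}_J$ is replaced by the ideal solver. If $r=0$, both solvers return $u_s$ and the two laws agree.

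Otherwise let $\rho=qr/(2\kappa\sqrt d)$. Two Gaussians with covariance $\rho^2I_d$ and means $b,b'$ are within total variation distance $\|b-b'\|/(2\rho)$. Condition on $S$ and the client batches, and then average. By (8) and Lemma 3(c),

$$\mathbb E_S\,\mathrm{TV}\big(\mathcal K_S(a),\mathcal K^\circ(a)\big)\le\frac{3q(10q)^Jr}{2\rho}=3\kappa\sqrt d\,(10q)^J\le\beta.\tag{13}$$

Now consider the ideal version of Algorithm 2, which uses $\mathcal K^\circ$ in all $RH$ calls. Let $a_1,\dots,a_{RH}$ be its inputs. Their joint law does not depend on $S$.

For fixed $S$, couple the real and ideal versions maximally at each call until they first differ. They differ with probability at most

$$\sum_i\mathbb E_{a_i}\mathrm{TV}\big(\mathcal K_S(a_i),\mathcal K^\circ(a_i)\big),$$

where each expectation is under the ideal law. Since $S$ is independent of $(x_0,\hat g)$, averaging over $S$ and applying (13) bounds this by $RH\beta$.

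The fresh version uses the kernel $\mathbb E_S\mathcal K_S$, which by (13) is within $\beta$ of $\mathcal K^\circ$ at every input. So it is also within $RH\beta$ of the ideal version. The triangle inequality gives the claim. ∎

### E. The Outer Loop

**Lemma 5** *The fresh version satisfies $\mathbb E\|x_R-x^*\|^2\le1282\,\sigma^2/(\mu^2nT)$.*

*Proof.* Let $\Phi_t=f(x_t)-f^*+\frac\mu2\|z_t-x^*\|^2$. Fix $t$, condition on $(x_t,z_t)$, and put

$$e_s=p(u_s)-y,\qquad V_t=\frac{\sigma^2}{nW\alpha^{R-1-t}} .$$

*Step 1: the inner iterations.* Let $\zeta$ be the error of the Grad request at $u_s$. It has conditional mean zero, and $\mathbb E\|\zeta\|^2\le2^{H-s}V_t$. The target is $\tau=y-\zeta/\lambda$ and the residual is $r=\|e_s+\zeta/\lambda\|$.

Given the input of the call, Lemma 3(a) and (8) give $|p(u_{s+1})-\tau|\le3qr+qr$. Hence

$$\mathbb E\|e_{s+1}\|^2\le32q^2\,\mathbb Er^2+\frac2{\lambda^2}\mathbb E\|\zeta\|^2\le\frac14\mathbb E\|e_s\|^2+\frac{9}{4\lambda^2}2^{H-s}V_t .$$

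Since $y$ is a convex combination of $x_t$ and $z_t$, we have $\|y-x^*\|^2\le2\Phi_t/\mu$. Thus $\lambda^2\|e_0\|^2=\|\nabla f(y)\|^2\le2L^2\Phi_t/\mu$. Unrolling the recursion and using $4^H\ge2\kappa^2$ gives

$$\lambda^2\,\mathbb E\|e_H\|^2\le\mu\Phi_t+9V_t.\tag{14}$$

*Step 2: the accelerated step.* Write $x^+=x_{t+1}$, $G=\nabla f(x^+)$ and $\bar z=(1-\theta)z_t+\theta x^+$. Averaging over the last Grad request only,

$$\frac\mu2\mathbb E\|z_{t+1}-x^*\|^2\le\frac\mu2\|\bar z-x^*\|^2-\theta\langle G,\bar z-x^*\rangle+\frac{\theta^2}{2\mu}\big(\|G\|^2+V_t\big).$$

Convexity and strong convexity give

$$f(x^+)-f^*\le(1-\theta)\big[f(x_t)-f^*+\langle G,x^+-x_t\rangle\big]+\theta\Big[\langle G,x^+-x^*\rangle-\frac\mu2\|x^+-x^*\|^2\Big].$$

Add these two inequalities and use $\|\bar z-x^*\|^2\le(1-\theta)\|z_t-x^*\|^2+\theta\|x^+-x^*\|^2$. The inner products sum to

$$(1-\theta)\langle G,(1+\theta)x^+-x_t-\theta z_t\rangle=(1-\theta^2)\langle G,x^+-y\rangle .$$

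Since $x^+-y=e_H-G/\lambda$,

$$\langle G,x^+-y\rangle\le\frac\lambda2\|e_H\|^2-\frac1{2\lambda}\|G\|^2 .$$

We have $(1-\theta^2)/\lambda=\theta^2/\mu$, so the terms in $\|G\|^2$ cancel. With (14), this gives

$$\mathbb E\Phi_{t+1}\le(1-\theta)\Phi_t+\frac{\theta^2}{2\mu}\big(\lambda^2\mathbb E\|e_H\|^2+V_t\big)\le\Big(1-\frac\theta2\Big)\Phi_t+\frac{5\theta^2V_t}\mu .$$

*Step 3: summation.* Assumption 2 gives $\mu\|x_0-x^*\|\le\|\nabla l(x^*;\xi^0)\|$, so

$$\mathbb E\|x_0-x^*\|^2\le\sigma^2/\mu^2.\tag{15}$$

Therefore $\mathbb E\Phi_0\le\kappa\sigma^2/\mu$. We also have $(1-\theta/2)^R\le1/\Lambda$, $1-\theta/2\le\alpha^2$ and $\sum_{i\ge0}\alpha^i=4/\theta$. Hence

$$\mathbb E\Phi_R\le\frac{\kappa\sigma^2}{\mu\Lambda}+\frac{20\,\theta\sigma^2}{\mu nW}\le\frac{641\,\sigma^2}{\mu nT}.$$

Finally, $\|x_R-x^*\|^2\le2\Phi_R/\mu$. ∎

### F. Proof of Theorem 1

*Rounds.* By induction on the depth, one call of $\mathrm{Solve}_J$ reads $2^JH$ blocks and takes $2^J(H+1)-1$ rounds. The Grad requests in the loop take at most

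$$8W/\theta+R(H+1)=T/4+R(H+1)$$

rounds. Including the computation of $\hat g$, the total is at most $T/2+2^JR(H+1)^2$.

For large $C$, condition (3) implies $J\le\ln\Lambda$, so $H=O(\ln\Lambda)$. Since $K+1\ge m/(2^JH)$,

$$R=O\Big(\ln\Lambda\cdot\Big(1+\sqrt{\frac{2^JH\kappa}m}+J\Lambda^{3/J}\sqrt{\frac\kappa n}\Big)\Big).$$

Thus (3) gives $2^JR(H+1)^2\le T/2$ when $C$ is large enough. In particular, $RH\le T$.

*Error.* Let $\bar x$ be the projection of $x^*$ onto the ball in step 3 of Algorithm 2. Since $\|x_0-x^*\|\le\|\nabla f(x_0)\|/\mu$, we have $\|\bar x-x^*\|\le\|\hat g-\nabla f(x_0)\|/\mu$. Therefore

$$\mathbb E\|\bar x-x^*\|^2\le\frac{4\sigma^2}{\mu^2nT}.$$

Projection is nonexpansive, and both $\hat x$ and $\bar x$ lie in the ball. So

$$\|\hat x-\bar x\|^2\le\min\big\{\|x_R-x^*\|^2,\ 4\|\hat g\|^2/\mu^2\big\}.$$

Given $(x_0,\hat g)$, the right side is a bounded function of $x_R$, so Lemma 4 applies to it. By (15), $\mathbb E\|\hat g\|^2\le2\kappa^2\sigma^2$. Lemmas 4 and 5 now give

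$$\mathbb E\|\hat x-\bar x\|^2\le\frac{1282\,\sigma^2}{\mu^2nT}+\frac{48\,T\kappa^3\sqrt d}{\Lambda^3}\cdot\frac{\sigma^2}{\mu^2}\le\frac{1288\,\sigma^2}{\mu^2nT}.$$

Since $(\sqrt{1288}+2)^2<1500$, the triangle inequality proves (4). ∎

### G. Proof of Theorem 2

*The instance.* Let $M=4T$, $h=1/M^2$ and $\chi=h/8$. Draw orthonormal vectors $v_1,\dots,v_M$ uniformly at random. For $1\le i\le M$, define

$$\varphi_i(x)=\max\Big\{\max_{j\le i}\big(\langle v_j,x\rangle-jh\big),\ 2\|x\|-6\Big\},\qquad\psi_i(x)=\min_u\Big\{\varphi_i(u)+\frac{\|u-x\|^2}{2\chi}\Big\}.$$

The Moreau envelope $\psi_i$ is convex, $2$-Lipschitz and $(1/\chi)$-smooth. The minimizing $u$ lies within $2\chi$ of $x$, and $\nabla\psi_i(x)=(x-u)/\chi$.

Let $a^2=\sigma^2/(8m\mu^2)$. We may assume $a>0$. Let $\xi\in\{0,1\}$ equal $1$ with probability $1/(2m)$, and set

$$l(x;\xi)=\frac\mu2\|x\|^2+2m\mu a^2\,\xi\,\psi_M(x/a).$$

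These losses are $\mu$-strongly convex. Their smoothness constant is at most $\mu(1+2m/\chi)=\mu(1+256mT^2)\le L$. The gradient variance is at most $(4m\mu a)^2/(2m)=\sigma^2$. From now on we measure lengths in units of $a$, so that $f$ is proportional to $\psi_M(x)+\|x\|^2/2$.

*The minimizer.* Put

$$c_j=\frac1M+\frac{h}{1+\chi}\Big(\frac{M+1}2-j\Big),\qquad x^\circ=-\sum_jc_jv_j .$$

The $c_j$ sum to one and are at least $1/(2M)$, so $\|x^\circ\|\le1$. At $u=(1+\chi)x^\circ$, all affine pieces of $\varphi_M$ have the same value, which is at least $-1$. The norm piece is at most $-2$ there. Thus

$$(x^\circ-u)/\chi=-x^\circ\in\partial\varphi_M(u).$$

It follows that $\nabla\psi_M(x^\circ)=-x^\circ$, so $x^*=x^\circ$.

*Progress of the algorithm.* With probability at least $1/2$, all server samples have $\xi=0$. Condition on this event, which is independent of the $v_j$. The client evaluations form $2T$ successive layers of at most $n$ points each. Regard the output as layer $2T+1$.

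Consider a modified run in which layer $i$ is answered with $\psi_i$ in place of $\psi_M$. In this run, the points of layer $i$ depend on the vectors only through $v_1,\dots,v_{i-1}$. Call a point $x$ of layer $i$ *good* if $\|x\|\ge7$, or if $|\langle v_j,x\rangle|\le h/4$ for all $j\ge i$.

Given $v_1,\dots,v_{i-1}$, each $v_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. The spherical cap bound and a union bound show that some point fails to be good with probability at most

$$2(2nT+1)M\exp\Big(-\frac{(d-M)h^2}{1568}\Big).$$

This is at most $1/2$ for large $C'$.

Within distance $2\chi=h/4$ of a good point of layer $i$, we have $\varphi_M=\varphi_i$. Indeed, if $\|x\|\ge7$, the norm piece dominates all other pieces on that ball. Otherwise piece $i$ dominates every later affine piece there. So when all points are good, the modified run coincides with the true run.

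A good output either has norm at least $7$, or differs from $x^*$ by at least $1/(4M)$ along each of $v_{2T+1},\dots,v_M$. In both cases

$$\|\hat x-x^*\|^2\ge\frac{2T}{16M^2}=\frac1{128T}.$$

This happens with overall probability at least $1/4$. In the original units, the expected error is therefore at least

$$\frac{a^2}{512T}=\frac{\sigma^2}{4096\,\mu^2mT}.$$

The same bound then holds for some fixed choice of $v_1,\dots,v_M$. ∎

## VI. Conclusions

When clients sufficiently outnumber server samples and the dimension is polynomial, linear speedup in hybrid FL takes $1+\sqrt{\kappa/m}$ rounds up to a subpolynomial factor. This needs neither exact gradients nor Hessian similarity, and the resulting error is within an absolute constant of the statistical optimum.

Three questions remain open. We do not know whether the subpolynomial factor can always be made polylogarithmic, whether the term $\sqrt{\kappa/n}$ is needed when $n<m$, or whether one gradient evaluation per client sample suffices.
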